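# Binary Mean Field Stochastic Games: Local Stability at Every Discount Factor under Affine Risk Costs, and Criteria for Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Ma proved existence and uniqueness of a stationary equilibrium for a mean field game in which each player either lets its state deteriorate or resets it at a cost. Their population converges to this equilibrium when everyone follows the stationary policy. We prove exponential convergence when the players instead respond optimally to the evolving mean field. We assume their product-form cost, some additional smoothness, and an interior threshold. If the cost is affine in the individual state, then for every discount factor and every coupling strength the dynamic equilibrium is unique, and it converges whenever it starts near the stationary distribution. For non-affine costs, convergent equilibria exist from nearby distributions under a restriction on the discount factor. With the threshold kept away from the endpoints, convergence holds from every initial distribution for sufficiently impatient players and, in the affine case, for sufficiently patient players.

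## 1 Introduction

A mean field game replaces a large population of interacting players by one optimal control problem and a consistency condition [13, 15]. For discrete time models, general existence theorems are given in [14, 19], and uniqueness of stationary equilibria is studied in [16]. Stationary equilibria are convenient to compute and to compare. Using one as a long-run prediction presumes that the time-dependent equilibrium approaches it.

Huang and Ma [11, 12] consider players whose risk level in $[0,1]$ rises at random until they pay to reset it. The main result of [12] is that, under positive externalities, a stationary equilibrium exists, is unique, and has a threshold policy. Their solution concept also requires the state distribution to converge under that fixed policy. During the transition, however, the mean field differs from its stationary value, so the fixed policy is in general not a best response. The theorem therefore does not say whether optimizing players reach the stationary equilibrium.

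Convexity alone does not settle such questions. Discounted concave planning problems can have very irregular optimal paths [3], and an age-structured model can fail to converge at every discount factor [17]. For mean field games, exponential convergence is known under monotonicity in finite state models [9], and in diffusion models with a small discount rate [5, 7]. For regularized discrete time games, contraction conditions are used in [2]. For diffusions with a quadratic Hamiltonian, Cirant and De Bernardi [6] prove local stability under a second order positivity condition, and Höfer [10] treats potential games at any discount rate. These last two works use the structure of the quadratic diffusion model, which the resetting model does not have.

We strengthen the theorem of [12] by proving stability under the equilibrium dynamics. We keep its product cost $R_1(x)R_2(z)$ and its general monotone kernel, add a smoothness assumption, and consider an interior stationary threshold.

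The first contribution is local exponential stability (Theorem 1). When $R_1$ is affine, it holds for **every** discount factor $\beta\in(0,1)$, with no bound on the coupling strength, and the convergent equilibrium is the only equilibrium. For other $R_1$, a convergent equilibrium exists from nearby distributions if $\beta$ is close to 1, or is at most the ratio of the smallest to the largest slope of $R_1$.

The second contribution is exponential convergence of every equilibrium from every initial distribution (Theorem 2). For thresholds in a compact subset of $(0,1)$, this holds for general $R_1$ when $\beta$ is small, and for affine $R_1$ when $\beta$ is close to 1. Global convergence for the remaining discount factors is not proved here.

The local analysis uses the winding number criterion of Onatski [18], developed for heterogeneous agent models by Auclert, Rognlie and Straub [1]. The new step is to verify this criterion for all kernels under consideration. By the regenerative structure, the relevant symbol is a positive multiple of a quotient of two functions with positive real part. The global result for impatient players comes from a maximum principle for cumulative resets. The one for patient players adapts the Lasry–Lions argument, in the spirit of [5].

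Section 2 describes the model, and Section 3 estimates the best response. Sections 4 and 5 prove local stability and global convergence, and Section 6 lists open questions. Two appendices contain facts on ergodicity and regeneration.

## 2 The Markov Decision Process Model

### 2.1 Dynamics and Costs

We work with the infinite population limit of the model in [12]. The state space is $\mathbf S=[0,1]$. A player at $x$ either waits, and then its next state has law $Q_x$, or pays $\gamma>0$ to reset, and then its next state is $0$. In both cases it pays $R_1(x)R_2(z_t)$, where $z_t$ is the mean state of the population. Costs are discounted by $\beta\in(0,1)$.

Write $\langle m,f\rangle=\int f\,dm$, $Qf(x)=\langle Q_x,f\rangle$, $\iota(x)=x$ and $\operatorname{osc}f=\sup f-\inf f$. The symbol $\|\cdot\|$ denotes the supremum norm of a function and the total variation $|m|(\mathbf S)$ of a measure. The following assumptions are in force throughout.

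- **(H1)** $R_1\ge0$ and $R_2>0$ are continuous and strictly increasing on $\mathbf S$.
- **(H2)** $Q_x([x,1])=1$. The function $Qf$ is continuous when $f$ is continuous, and strictly increasing when $f$ is strictly increasing. For $x<1$, $Q_x$ has a density $q(y|x)$ that is positive for $x<y<1$.
- **(H3)** $R_2$ is continuously differentiable, $q$ is continuous on $\{0\le x\le y<1\}$, and $r:=QR_1$ has a continuous positive derivative on $(0,1)$.

Conditions (H1) and (H2) come from [12], and (H3) is additional. As an example, let $Q_x$ be the law of $x+(1-x)\zeta$, where $\zeta$ has a density continuous on $[0,1)$ and positive on $(0,1)$. Then (H2) and (H3) hold for all continuously differentiable $R_1,R_2$ satisfying (H1).

We set $q(y|x)=0$ for $y<x$ and $\Lambda=\max R_2'$. Let $\{Y_k\}$ be the Markov chain with kernel $Q$ and $Y_0=0$.

### 2.2 Dynamic and Stationary Equilibria

A *flow* from a probability measure $\mu_0$ is a sequence $(\mu_t,\nu_t)_{t\ge0}$ with
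$$0\le\nu_t\le\mu_t,\qquad \mu_{t+1}=\nu_tQ+(1-\nu_t(\mathbf S))\delta_0. \tag{1}$$
Here $\nu_t$ is the part of the population that waits, so randomized actions are allowed.

Given a sequence $z=(z_t)$ in $\mathbf S$, put $p_t=R_2(z_t)$. By contraction, the equation
$$v_t(x)=p_tR_1(x)+\min\{\beta Qv_{t+1}(x),\ \beta v_{t+1}(0)+\gamma\} \tag{2}$$
has a unique uniformly bounded solution. Successive approximation shows that $v_t-p_tR_1$ is continuous and nondecreasing. With $\Delta_t=Qv_{t+1}-v_{t+1}(0)-\gamma/\beta$ and $\Delta^\pm=\max(\pm\Delta,0)$, we have
$$v_t=p_tR_1+\beta Qv_{t+1}-\beta\Delta_t^+=p_tR_1+\beta v_{t+1}(0)+\gamma-\beta\Delta_t^-, \tag{3}$$
$$\Delta_t(y)-\Delta_t(x)\ge p_{t+1}[r(y)-r(x)]>0\qquad(x<y). \tag{4}$$
A flow is a *best response* to $z$ if
$$\langle\nu_t,\Delta_t^+\rangle+\langle\mu_t-\nu_t,\Delta_t^-\rangle=0\quad\text{for all }t. \tag{5}$$
Thus players wait where $\Delta_t<0$ and reset where $\Delta_t>0$. A best response is an *equilibrium* if also $z_t=\langle\mu_t,\iota\rangle$ for all $t$.

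We recall [12, Theorem 1 and Corollary 1]. Suppose that (H1)–(H2) hold, that $E\inf\{k:Y_k\ge\theta\}\to\infty$ as $\theta\uparrow1$, and that $\gamma>\beta R_2(1)[r(0)-R_1(0)]$. Then there is a unique stationary equilibrium. Either its threshold lies in $(0,1)$, or nobody resets below state 1 and the mean field equals 1.

*Remark 1.* The second alternative is elementary. For any $z$, let $\tilde v_t=\sum_k\beta^kp_{t+k}Q^kR_1$. The quantity $Q\tilde v_{t+1}-\tilde v_{t+1}(0)$ is nondecreasing in each $p_s$, and it is at most $\gamma/\beta$ when $p_s\equiv R_2(1)$. Hence $v=\tilde v$ and $\Delta_t<0$ on $[0,1)$. Each player then resets at most once, and $\mu_t\to\delta_1$ weakly in every equilibrium.

From now on we fix a stationary equilibrium $(\bar v,\bar z,\bar\mu,\bar\theta)$ with $\bar\theta\in(0,1)$, and mark its associated quantities by a bar. Thus $\bar\Delta(\bar\theta)=0$, $\bar\mu\bar P=\bar\mu$ and $\bar z=\langle\bar\mu,\iota\rangle\in(0,1)$. The kernel $\bar P(x,\cdot)$ equals $Q_x$ for $x<\bar\theta$ and $\delta_0$ for $x\ge\bar\theta$. Our aim is the estimate
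$$\|\mu_t-\bar\mu\|+\|v_t-\bar v\|\le K\lambda^{-t}\|\mu_0-\bar\mu\|,\qquad t\ge0, \tag{6}$$
with constants $K<\infty$ and $\lambda>1$.

## 3 Best Response

### 3.1 Existence and Uniqueness of Dynamic Equilibria

We use the Kakutani–Fan–Glicksberg theorem [8]. It states that a correspondence from a nonempty compact convex subset of a Hausdorff locally convex space to itself has a fixed point if it has a closed graph and nonempty convex values. The arguments for the next proposition are standard; compare [14, 15, 19].

**Proposition 1.** *There is an equilibrium from every $\mu_0$. It is unique if $R_1$ is affine.*

*Proof.* Take any flow. Integrate the first expression in (3) against $\nu_t$ and the second against $\mu_t-\nu_t$. This gives
$$\langle\mu_t,v_t\rangle-\beta\langle\mu_{t+1},v_{t+1}\rangle=p_t\langle\mu_t,R_1\rangle+\gamma(1-\nu_t(\mathbf S))-\beta\big[\langle\nu_t,\Delta_t^+\rangle+\langle\mu_t-\nu_t,\Delta_t^-\rangle\big]. \tag{7}$$
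So the best responses are exactly the flows minimizing
$$\sum_t\beta^t\big[p_t\langle\mu_t,R_1\rangle+\gamma(1-\nu_t(\mathbf S))\big].$$
The flows from $\mu_0$ form a convex set, compact in the product of the weak topologies. The cost is affine in the flow and jointly continuous in the flow and $z$. Hence the correspondence sending $z$ to the mean sequences of its best responses has a closed graph and nonempty convex values. A fixed point gives an equilibrium.

Now let $R_1$ be affine with slope $\ell>0$. For two equilibria, possibly from different initial laws, put $V_t=\langle\mu_t-\mu_t',v_t-v_t'\rangle$. Applying (7) to the four pairings of a flow with a value function yields
$$V_t-\beta V_{t+1}\ge\ell\,(p_t-p_t')(z_t-z_t')\ge0. \tag{8}$$
Since $V_t$ is bounded, $V_t\ge0$.

If $\mu_0=\mu_0'$, then $V_0=0$, and (8) forces $z=z'$ and hence $\Delta_t=\Delta_t'$. Suppose $\mu_t=\mu_t'$. By (4) and (5), $\nu_t-\nu_t'=s\delta_x$ for some $s$ and $x$. Then $0=z_{t+1}-z'_{t+1}=s\,Q\iota(x)$, so $s=0$. Induction finishes the proof. ∎

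### 3.2 Deviation from the Stationary Equilibrium

Choose $h>0$ and $0<p_*\le p^*$ such that
$$\bar\theta\in[2h,1-2h],\qquad p_*\le R_2\le p^*.$$
A constant is *structural* if it depends only on $Q,R_1,h,p_*,p^*$. In particular it does not depend on $\beta$, $\gamma$ or $\Lambda$. In this section and in Section 5, $C<\infty$, $\eta>0$ and $\rho\in(0,1)$ are structural and may change between occurrences.

Consider any $z$ and any best response to it. Set
$$u_t=v_t-\bar v,\qquad d_t=\Delta_t-\bar\Delta=Qu_{t+1}-u_{t+1}(0),$$
$$m_t=\mu_t-\bar\mu,\qquad \sigma_t=\nu_t-1_{[0,\bar\theta)}\mu_t.$$
Then $\|d_t\|\le\operatorname{osc}u_{t+1}$, and (1) becomes
$$m_{t+1}=m_t\bar P+\int(Q_x-\delta_0)\,\sigma_t(dx). \tag{9}$$
By (4) and (5), either $\sigma_t\ge0$ is carried by $\{x\ge\bar\theta:\Delta_t(x)\le0\}$, or $\sigma_t\le0$ is carried by $\{x<\bar\theta:\Delta_t(x)\ge0\}$. On both sets $|\bar\Delta|\le|d_t|$. Also $|\sigma_t|\le\mu_t$.

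Let $I=[h,1-h]$ and $q^*=\max\{q(y|x):0\le x\le y\le1-h\}$. For $t\ge1$, the restriction of $\mu_t$ to $I$ has density
$$f_t(y)=\int q(y|x)\,\nu_{t-1}(dx)\le q^*.$$
The corresponding density of $\bar\mu$ is denoted by $\bar f$.

**Lemma 1.** *We have $\|\Delta_t\|\le C$ and $|\bar\Delta(x)|\ge\eta\min\{|x-\bar\theta|,h\}$. For every $\varepsilon\ge0$,*
$$\mu_t(|\bar\Delta|\le\varepsilon)\le C\varepsilon+1_{\{t=0\}}\|m_0\|. \tag{10}$$

*Proof.* Put $\Gamma=\gamma+\beta\bar v(0)$. On $[\bar\theta,1]$ we have $\bar v=\bar pR_1+\Gamma$, so $\bar\Delta(\bar\theta)=0$ reads $(1-\beta)\Gamma=\beta\bar p\,r(\bar\theta)$.

Let $T=1+\inf\{k:Y_k\ge\bar\theta\}$. Then $ET\le1+1/Q_0([1-h,1])$. Since costs are nonnegative, $\beta\bar v(0)\ge\Gamma E\beta^T$. Therefore
$$\gamma\le\Gamma(1-E\beta^T)\le(1-\beta)\Gamma\,ET\le C\beta.$$
By (2), $-\gamma/\beta\le\Delta_t\le\operatorname{osc}v_{t+1}\le p^*R_1(1)+\gamma$. This proves the first bound.

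The second bound follows from (4) and $\min_Ir'>0$. Together with $f_t,\bar f\le q^*$, it gives (10) for $\varepsilon<\eta h$. For larger $\varepsilon$, (10) is trivial. ∎

For real $a,b$ define $\vartheta(a,b)=\int_0^11_{\{b+s(a-b)>0\}}\,ds\in[0,1]$, so that
$$a^+-b^+=\vartheta(a,b)(a-b). \tag{11}$$
Suppose $|a-b|\le C$. Then $b\ge\eta$ implies $\vartheta\ge\min(1,\eta/C)$, and $b\le-\eta$ implies $1-\vartheta\ge\min(1,\eta/C)$.

**Lemma 2.** *There are Markov kernels $P_t$ such that*
$$u_t=(p_t-\bar p)R_1+\beta P_tu_{t+1}. \tag{12}$$
*Moreover, $\bar\mu(\{0\})\ge\eta$, $\|m\bar P^k\|\le C\rho^k\|m\|$ whenever $m(\mathbf S)=0$, and*
$$\operatorname{osc}u_t\le C\sum_{s\ge t}\rho^{s-t}|p_s-\bar p|, \tag{13}$$
$$\|\sigma_t\|+\|m_t\|\le C\rho^t\|m_0\|+C\sum_{s\ge1}\rho^{|t-s|}|p_s-\bar p|. \tag{14}$$

*Proof.* Put $\alpha_t=\vartheta(-\Delta_t,-\bar\Delta)$. By (3) and (11), equation (12) holds with
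$$P_t(x,\cdot)=\alpha_t(x)Q_x+(1-\alpha_t(x))\delta_0.$$
Lemma 1 gives $\alpha_t\ge\eta$ on $[0,h]$ and $1-\alpha_t\ge\eta$ on $[1-h,1]$. The kernel $\bar P$ has the same form and satisfies the same bounds.

Under such kernels, a player either resets at once or waits and enters $[1-h,1]$ with probability at least $Q_0([1-h,1])$. So it visits $0$ within two steps with probability at least $\eta$. The paths
$$0\to[1-h,1]\to0,\qquad 0\to(0,h]\to[1-h,1]\to0$$
also have probability at least $\eta$. Lemma A.1 now gives the assertions on $\bar\mu$ and $\bar P$. It also gives (13), by iteration of (12).

Finally, (10) yields $\|\sigma_t\|\le C\operatorname{osc}u_{t+1}+1_{\{t=0\}}\|m_0\|$. Iterating (9) and summing the geometric series proves (14). ∎

By (12), $\|u_t\|\le R_1(1)\sum_k\beta^k|p_{t+k}-\bar p|$. In an equilibrium we also have $|p_0-\bar p|\le\Lambda\|m_0\|$. In view of (14), **to prove (6) it suffices to bound $|p_t-\bar p|$, $t\ge1$, by a constant times $\lambda^{-t}\|m_0\|$ for some $\lambda\in(1,1/\rho)$.**

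For this purpose we use the following norms on bounded sequences:
$$|\xi|_n=\sup_{t\ge0}\lambda^{\min(t,n)}|\xi_t|,\qquad n=0,1,\dots$$
Call a matrix indexed by $t,s\ge0$ *localized* if its entries are $O(\varrho^{|t-s|})$ for some $\varrho<1$. If $\lambda\varrho<1$, it is bounded for $|\cdot|_n$, uniformly in $n$. On bounded sets it is continuous for the product topology.

## 4 Local Stability of the Stationary Equilibrium

In this section constants may depend on all the data. For continuous, strictly increasing $f$, define
$$b_k^f=\langle(Q_{\bar\theta}-\delta_0)\bar P^k,f\rangle,\qquad H_f(w)=\sum_{k\ge0}b_k^fw^k.$$
These coefficients measure the later effect on $f$ of waiting, rather than resetting, at the threshold. Introduce the localized matrices
$$(\mathcal L\xi)_t=\sum_{s=0}^tb^\iota_{t-s}\xi_s,\qquad(\mathcal U\xi)_t=\sum_{k\ge0}\beta^kb_k^{R_1}\xi_{t+k},$$
and the gain
$$\kappa=\frac{\bar f(\bar\theta)R_2'(\bar z)}{\bar p\,r'(\bar\theta)}\ge0.$$
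We first show that $-\kappa\mathcal L\mathcal U$ is the derivative of the best response.

**Lemma 3.** *Fix $\lambda>1$ with $\lambda\max(\rho,\beta)<1$. Let $z_{t+1}=\bar z+\xi_t$ with $|\xi|_0\le\delta$. For a best response to $z$ from any $\mu_0$, put $Z_t=\langle m_{t+1},\iota\rangle$. For small $\delta$,*
$$|Z+\kappa\mathcal L\mathcal U\xi|_n\le o(1)|\xi|_n+C\|m_0\|, \tag{15}$$
*where $o(1)\to0$ as $\delta\to0$. Both $o(1)$ and $C$ are uniform in $n,\xi,\mu_0$ and the best response, and $C$ is independent of $\delta$.*

*Proof.* Write $X_t\approx X_t'$ if $|X-X'|_n$ has a bound of the form in (15). This relation is preserved by $\mathcal L$ and $\mathcal U$.

By Lemma 2, the sequence $\|d_t\|$ has norm at most $C|\xi|_n$. The sequences $\|\sigma_t\|$ and $\|m_t\|$ have norm at most $C(|\xi|_n+\|m_0\|)$. For small $\delta$, Lemma 1 shows that $\Delta_t$ has a zero $\theta_t\in I$ with
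$$|\theta_t-\bar\theta|\le C\|d_t\|=o(1).$$
Let $J_t$ be the closed interval between $\theta_t$ and $\bar\theta$. By (H3) and Scheffé's lemma, $\|Q_x-Q_{\bar\theta}\|=o(1)$ for $x\in J_t$.

*Step 1: the threshold.* Put $e_t=\Delta_t^+1_{[0,\bar\theta)}+\Delta_t^-1_{[\bar\theta,1]}$. This function vanishes outside $J_t$ and is bounded by $\|d_t\|$. By (3),
$$u_t=(p_t-\bar p)R_1+\beta\bar Pu_{t+1}-\beta e_t.$$
Hence
$$d_t(x)=\sum_{k\ge0}\beta^k\big\langle(Q_x-\delta_0)\bar P^k,\ (p_{t+k+1}-\bar p)R_1-\beta e_{t+k+1}\big\rangle.$$
On $I$, the measures $Q_x\bar P^k$ and $\delta_0\bar P^k$ have densities at most $q^*$. Their integrals of $e_s$ are therefore at most $q^*|\theta_s-\bar\theta|\,\|d_s\|=o(1)\|d_s\|$. Replacing $Q_{\theta_t}$ by $Q_{\bar\theta}$ and expanding $R_2$ gives
$$d_t(\theta_t)\approx R_2'(\bar z)(\mathcal U\xi)_t.$$

Again by (3), $\bar\Delta-\bar p\,r+\beta Q\bar\Delta^-$ is constant. The function $Q\bar\Delta^-$ vanishes on $[\bar\theta,1]$. For $x<\bar\theta$ it is at most $q^*(\bar\theta-x)|\bar\Delta(x)|=o(\bar\theta-x)$. Thus $\bar\Delta'(\bar\theta)=\bar p\,r'(\bar\theta)$. Since $\bar\Delta(\theta_t)=-d_t(\theta_t)$,
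$$\theta_t-\bar\theta\approx-\frac{R_2'(\bar z)}{\bar p\,r'(\bar\theta)}(\mathcal U\xi)_t.$$

*Step 2: the mass that changes its action.* The density $\bar f(y)=\int_{[0,\bar\theta)}q(y|x)\bar\mu(dx)$ is continuous at $\bar\theta$, by dominated convergence. For $t\ge1$,
$$\sigma_t(\mathbf S)=\int_{\bar\theta}^{\theta_t}f_t\,dy,\qquad\sup_I|f_t-\bar f|\le q^*(\|m_{t-1}\|+\|\sigma_{t-1}\|).$$
Also, $\sigma_0(\mathbf S)$ differs from $\int_{\bar\theta}^{\theta_0}\bar f\,dy$ by at most $\|m_0\|$. Therefore $\sigma_t(\mathbf S)\approx\bar f(\bar\theta)(\theta_t-\bar\theta)$.

*Step 3: the mean.* Iterating (9) gives
$$Z_t=\langle m_0\bar P^{t+1},\iota\rangle+\sum_{s=0}^t\int\langle(Q_x-\delta_0)\bar P^{t-s},\iota\rangle\,\sigma_s(dx).$$
The first term is bounded by $C\rho^t\|m_0\|$. The measure $\sigma_s$ is carried by $J_s$, where the integrand equals $b^\iota_{t-s}+o(1)\rho^{t-s}$. Hence
$$Z_t\approx\sum_{s\le t}b^\iota_{t-s}\sigma_s(\mathbf S).$$
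Steps 1 and 2 now give (15). ∎

To invert $\mathrm{Id}+\kappa\mathcal L\mathcal U$ without restricting $\kappa$, we establish the condition
$$\Psi(w):=H_\iota(w)H_{R_1}(\beta/w)\notin(-\infty,0]\qquad\text{for all }|w|=1. \tag{16}$$

**Lemma 4.** *Condition (16) holds in each of the following cases.*

- *a) $R_1$ is affine and $\beta\in(0,1)$ is arbitrary.*
- *b) There are constants $0<\ell_1\le\ell_2$ with $\beta\le\ell_1/\ell_2$ such that $\ell_1(y-x)\le R_1(y)-R_1(x)\le\ell_2(y-x)$ for all $x<y$.*
- *c) $\beta\ge\beta_0$, where $\beta_0<1$ depends only on $Q,R_1,h$.*

*Proof.* We begin with an observation. Let $A(w)=\sum A_kw^k$ be a probability generating function. Let $B(w)=\sum B_kw^k$ satisfy $0\le B_k\le A_k$ and $B(1)<1$. Then
$$\frac{1-A}{1-B}=1-\Pi,\qquad\Pi=(A-B)\sum_{j\ge0}B^j.$$
The series $\Pi$ has nonnegative coefficients and $\Pi(1)=1$, so $|\Pi|\le1$ on the unit circle. Consequently
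$$\operatorname{Re}\frac{1-A(w)}{1-B(w)}>0\qquad\text{if }|w|=1\text{ and }A(w)\ne1. \tag{17}$$
(Factors of the form $1-\Pi$ are familiar in control theory as Zames–Falb multipliers [21].)

By Lemma B.1, $H_f=n_0^f(1-G_f)/(1-F)$, where $n_0^f>0$ and $F,G_f$ are probability generating functions. That lemma also gives $\Psi(1)>0$.

Let $|w|=1$, $w\ne1$. Then $H_{R_1}(\beta/w)$ is the complex conjugate of $H_{R_1}(\beta w)\neq0$. So $\Psi(w)$ is a positive multiple of $H_\iota(w)/H_{R_1}(\beta w)$, and hence of
$$\frac{1-G_\iota(w)}{1-G_{R_1}(\beta w)}\bigg/\frac{1-F(w)}{1-F(\beta w)}. \tag{18}$$
The divisor has positive real part by (17).

In case b), the functions $\ell_2\iota-R_1$ and $R_1-\ell_1\iota$ are nondecreasing. Lemma B.1 then gives $g_k^{R_1}\le\ell_2g_k^\iota$ and $n_0^{R_1}\ge\ell_1n_0^\iota$. It follows that
$$\beta^kg_k^{R_1}/n_0^{R_1}\le g_k^\iota/n_0^\iota,\qquad k\ge1.$$
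So (17) applies to the first fraction in (18) as well. A quotient of two numbers with positive real part does not lie in $(-\infty,0]$. This proves b), and a) is the special case $\ell_1=\ell_2$.

For c), set $\beta=1$ in the definition of $\Psi$. Then $\Psi(1)>0$. For $w\ne1$, $\Psi(w)$ is a positive multiple of $(1-G_\iota(w))\overline{(1-G_{R_1}(w))}$. Both factors have positive real part, so (16) holds at $\beta=1$. By Lemma B.1, $\Psi$ is jointly continuous in $(\bar\theta,\beta,w)$ on the compact set $[2h,1-2h]\times[0,1]\times\{|w|=1\}$. This gives $\beta_0$. ∎

**Lemma 5.** *Under (16), $\mathcal A=\mathrm{Id}+\kappa\mathcal L\mathcal U$ is invertible on bounded sequences for every $\kappa\ge0$. Its inverse is a product of localized matrices.*

*Proof.* We use the classical Wiener–Hopf factorization [4]. For $\phi(w)=\sum_{k\in\mathbb Z}\phi_kw^k$ analytic near the unit circle, let $\mathcal T(\phi)=(\phi_{t-s})_{t,s\ge0}$. This matrix is localized. Direct multiplication gives $\mathcal T(\phi\psi)=\mathcal T(\phi)\mathcal T(\psi)$ if $\phi$ has no positive powers or $\psi$ has no negative powers.

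We have $\mathcal L=\mathcal T(H_\iota)$ and $\mathcal U=\mathcal T(H_{R_1}(\beta/w))$. By Lemma B.1, $\mathcal L^{-1}=\mathcal T(1/H_\iota)$. Hence
$$\mathcal A=\mathcal L(\mathcal L^{-1}+\kappa\mathcal U)=\mathcal L\,\mathcal T\big((1+\kappa\Psi)/H_\iota\big).$$
By (16), the principal logarithm of $1+\kappa\Psi$ is analytic near the circle. Split its Laurent series as $\phi_-+\phi_+$, with the negative powers in $\phi_-$. Then
$$\mathcal A=\mathcal L\,\mathcal T(e^{\phi_-})\,\mathcal T(e^{\phi_+}/H_\iota),\qquad\mathcal A^{-1}=\mathcal T(H_\iota e^{-\phi_+})\,\mathcal T(e^{-\phi_-})\,\mathcal T(1/H_\iota).\qquad∎$$

**Theorem 1.** *Assume (H1)–(H3), $\bar\theta\in(0,1)$, and one of conditions a), b), c) of Lemma 4. There are constants $\delta,\delta_0,K>0$ and $\lambda>1$ with the following properties.*

- *i) If $\|\mu_0-\bar\mu\|\le\delta_0$, there is an equilibrium from $\mu_0$ with $\sup_{t\ge1}|z_t-\bar z|\le\delta$.*
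- *ii) Every equilibrium with $\sup_{t\ge1}|z_t-\bar z|\le\delta$ satisfies (6).*

*In particular, if $R_1$ is affine, then for every $\beta\in(0,1)$ the unique equilibrium from each $\mu_0$ with $\|\mu_0-\bar\mu\|\le\delta_0$ satisfies (6).*

*Proof.* Choose $\lambda>1$ so close to 1 that Lemma 3 applies and $\mathcal A^{-1}$ is bounded for $|\cdot|_n$, uniformly in $n$. Let $\Phi(\xi)$ be the set of sequences $\mathcal A^{-1}(Z+\kappa\mathcal L\mathcal U\xi)$, where $Z$ ranges over the best responses as in Lemma 3. Then $\xi\in\Phi(\xi)$ exactly when $Z=\xi$ for some best response. Best responses do not depend on $z_0$, so this is the equilibrium condition.

By (15), for a sufficiently small $\delta<\min(\bar z,1-\bar z)$,
$$|\xi'|_n\le\tfrac12|\xi|_n+C\|m_0\|\qquad\text{whenever }|\xi|_0\le\delta,\ \xi'\in\Phi(\xi). \tag{19}$$
Put $\delta_0=\delta/(2C)$. If $\|m_0\|\le\delta_0$, then $\Phi$ maps the set $\{|\xi|_0\le\delta\}$ into itself. This set is convex and compact in the product topology. By the proof of Proposition 1 and the continuity of localized matrices, $\Phi$ has a closed graph and nonempty convex values. Its fixed point proves i).

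For an equilibrium as in ii), (19) gives $|\xi|_n\le2C\|m_0\|$ for every $n$. Hence $|z_{t+1}-\bar z|\le2C\lambda^{-t}\|m_0\|$, which implies (6). ∎

*Example 1.* Let $R_1(x)R_2(z)=x(c+z)$, and let $Q_x$ be uniform on $[x,1]$, as in [12, Section 5.1]. Theorem 1 applies for all $c>0$, all $\beta\in(0,1)$, and every $\gamma$ giving an interior threshold.

## 5 Global Convergence

We return to the convention that $C,\eta,\rho$ are structural.

**Theorem 2.** *Assume (H1)–(H3), $\bar\theta\in[2h,1-2h]$ and $p_*\le R_2\le p^*$. There is $c_*>0$, depending only on $Q,R_1,h,p_*,p^*$, for which the following holds. Suppose that either*

- *i) $\beta\Lambda\le c_*$, or*
- *ii) $R_1$ is affine and $(1-\beta)\Lambda\le c_*$.*

*Then there are $K<\infty$ and $\lambda>1$ such that every equilibrium, from every initial distribution, satisfies (6).*

*Remark 2.* For any fixed $R_2$, however steep, each condition covers an interval of discount factors. For each $\beta$, every threshold in $(0,1)$ arises from some $\gamma$, by [12, Appendix D]. Case i) does not follow from contraction of the best response map. At a fixed threshold, $\kappa$ and $\mathcal L$ are independent of $\beta$, while $\mathcal U\to b_0^{R_1}\mathrm{Id}\neq0$ as $\beta\to0$.

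### 5.1 Impatient Players

*Proof of Theorem 2 in case i).* Consider an equilibrium and put $\xi_t=z_{t+1}-\bar z$. Let $j_t=1-\nu_t(\mathbf S)$ be the fraction of players who reset. Define
$$c_0=0,\qquad c_{t+1}=c_t+j_t-\bar j,\qquad W_t(y)=c_t+m_t([y,1]).$$
Thus $W_t(0)=c_t$ is the cumulative excess of resets. We show that $W_{t+1}$ is an average of values of $W_t$, up to a small error.

*Step 1: identities.* A best response resets the highest states, so $\nu_t([x,1])=(\mu_t([x,1])-j_t)^+$. By (11),
$$(\nu_t-\bar\nu)([x,1])=\vartheta_t(x)\,(W_t(x)-c_{t+1}),$$
where $\vartheta_t(x)=\vartheta\big(\mu_t([x,1])-j_t,\ \bar\mu([x,1])-\bar j\big)$. Note that $\vartheta_t(0)=1$.

For $y>0$, the function $x\mapsto Q_x([y,1])$ is nondecreasing and right continuous, and it equals 1 at $x=1$. It is the distribution function of a probability measure $\hat Q_y$ on $\mathbf S$, the Siegmund dual kernel [20]. By Fubini's theorem, $\mu_{t+1}([y,1])=\int\nu_t([x,1])\hat Q_y(dx)$. Hence
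$$W_{t+1}(y)=c_{t+1}+\int\vartheta_t\,(W_t-c_{t+1})\,d\hat Q_y,\qquad y>0. \tag{20}$$
Let $\chi=\int_0^1\hat Q_y\,dy$. Its distribution function $Q\iota$ is strictly increasing and positive at $0$. Integrating (20) in $y$, and using $\bar j=\bar\mu([\bar\theta,1])$, we obtain
$$\xi_t=\int\vartheta_t\,(W_t-c_{t+1})\,d\chi,\qquad\sigma_t(\mathbf S)=W_t(\bar\theta)-c_{t+1}. \tag{21}$$

*Step 2: signs.* Put $\varepsilon_t=\beta\operatorname{osc}u_{t+2}+1_{\{t=0\}}\|m_0\|$. We claim that some $s_t\in[0,1]$ satisfies
$$|s_t\sigma_t(\mathbf S)+(1-s_t)\xi_t|\le C\varepsilon_t. \tag{22}$$
If $\sigma_t(\mathbf S)\xi_t\le0$, the left side can be made zero. Suppose both numbers are positive. Then $p_{t+1}>\bar p$, and (12) gives
$$d_t\ge(p_{t+1}-\bar p)(r-R_1(0))-\beta\operatorname{osc}u_{t+2}\ge-\varepsilon_t.$$
So $\sigma_t$ is carried by $\{0\le\bar\Delta\le\varepsilon_t\}$, and (10) gives (22) with $s_t=1$. If both numbers are negative, then $d_t\le\varepsilon_t$, and the same argument applies on $\{-\varepsilon_t\le\bar\Delta\le0\}$.

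The measure $s_t\delta_{\bar\theta}+(1-s_t)\vartheta_t\chi$ has mass between $\chi(\{0\})$ and 1. Normalize it to a probability measure $\pi_t$. By (21) and (22),
$$|c_{t+1}-\langle\pi_t,W_t\rangle|\le C\varepsilon_t.$$
Define Markov kernels by
$$M_t(0,\cdot)=\pi_t,\qquad M_t(y,\cdot)=\vartheta_t\hat Q_y+\langle\hat Q_y,1-\vartheta_t\rangle\pi_t\quad(y>0).$$
Then (20) yields
$$\|W_{t+1}-M_tW_t\|\le C\varepsilon_t. \tag{23}$$

*Step 3: mixing.* Choose a structural $a\in(0,h]$ with $q^*a\le\frac12Q_0([0,h/2])$. We have $\bar\mu\ge\bar\mu(\{0\})Q_0\ge\eta Q_0$, and $q(\cdot|0)$ is bounded below on $I$. The bounds following (11) therefore give $\vartheta_t\ge\eta$ on $[0,\bar\theta-a]$ and $1-\vartheta_t\ge\eta$ on $[1-h,1]$. With $B=[h/2,\bar\theta]$, we obtain four estimates.

1. $\pi_t(B)\ge\eta$, because $\bar\theta\in B$ and $\int_{[h/2,h]}\vartheta_t\,d\chi\ge\eta$.
2. $M_t(y,\{0\})\ge Q_0([1-h,1])$ for $0<y\le1-h$.
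3. $M_t(y,(0,\bar\theta])\ge\eta$ for $y\in B$, because
$$\hat Q_y((0,\bar\theta-a])=Q_{\bar\theta-a}([y,1])-Q_0([y,1])\ge Q_0([0,h/2])-q^*a.$$
4. $M_t(y,[0,1-h])\ge\eta$ for every $y$. This follows from estimate 1 and $\vartheta_t1_{[0,1-h]}+1-\vartheta_t\ge\eta$.

By estimates 4 and 2, state $0$ is visited within two steps with probability at least $\eta$. By estimates 1–3, the paths $0\to B\to0$ and $0\to B\to(0,\bar\theta]\to0$ have probability at least $\eta$. So Lemma A.1 applies to the kernels $M_t$.

Now $\xi_t=\int_0^1(W_{t+1}(y)-W_{t+1}(0))\,dy$ and $\operatorname{osc}W_0\le\|m_0\|$. Iterating (23) gives
$$|\xi_t|\le\operatorname{osc}W_{t+1}\le C\rho^t\|m_0\|+C\sum_{s=0}^t\rho^{t-s}\varepsilon_s.$$
Take $\rho$ large enough to serve here and in Lemma 2, and let $\lambda=\rho^{-1/2}$. By (13),
$$|\xi|_n\le C_1\|m_0\|+C_1\beta\Lambda|\xi|_n,$$
with $C_1$ structural. If $c_*\le1/(2C_1)$, then $|\xi|_n\le2C_1\|m_0\|$ for all $n$, and (6) follows. ∎

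### 5.2 Patient Players

*Proof of Theorem 2 in case ii).* Apply (8) to an equilibrium and the stationary equilibrium. With $V_t=\langle m_t,u_t\rangle$, we get
$$V_t-\beta V_{t+1}\ge\frac\ell\Lambda(p_t-\bar p)^2,\qquad0\le V_t\le\|m_t\|\operatorname{osc}u_t. \tag{24}$$
For $1<\lambda\le\rho^{-1/2}$, take the summable weights $\omega_t=\lambda^{n-|t-n|}$. They satisfy $\omega_0=1$, $\omega_n=\lambda^n$ and $\omega_t\le\lambda^{|t-s|}\omega_s$. Put $X=\sum_t\omega_t(p_t-\bar p)^2<\infty$.

By (13), (14) and the Cauchy–Schwarz inequality,
$$V_t\le C\rho^{2t}\|m_0\|^2+C\sum_s\rho^{|t-s|}(p_s-\bar p)^2,\qquad(\operatorname{osc}u_0)^2\le CX.$$
Since $\sum_t\omega_t\rho^{|t-s|}\le C\omega_s$, there is a structural $C_2$ such that
$$\sum_t\omega_tV_t\le C_2(X+\|m_0\|^2),\qquad V_0\le C_2\|m_0\|\sqrt X.$$
Multiply the first inequality of (24) by $\omega_t$ and sum over $t$. Using $\omega_{t-1}\ge\omega_t/\lambda$ and $V_t\ge0$, we find
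$$\frac\ell\Lambda X\le C_2\|m_0\|\sqrt X+C_2\Big(1-\frac\beta\lambda\Big)(X+\|m_0\|^2).$$
If $c_*\le\ell/(2C_2)$, we can choose $\lambda>1$ with $C_2(1-\beta/\lambda)<\ell/\Lambda$. Then $X\le K^2\|m_0\|^2$, with $K$ independent of $n$ and of the equilibrium. Hence $|p_n-\bar p|\le K\lambda^{-n/2}\|m_0\|$, which gives (6) with $\sqrt\lambda$ in place of $\lambda$. ∎

## 6 Conclusion

Under (H1)–(H3) and with affine $R_1$, the interior stationary equilibrium of [12] attracts all equilibria starting near it, whatever the discount factor and the coupling strength. Under the conditions of Theorem 2 it attracts every equilibrium, so periodic equilibria and other stationary equilibria, including randomized ones, are excluded.

Two questions remain open. We do not know whether convergence is global at every discount factor in the affine case. For non-affine $R_1$, we have not determined stability outside the stated ranges of $\beta$, nor whether dynamic equilibria are unique.

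## Appendix A: Ergodicity of Inhomogeneous Chains

The following lemma is a time-inhomogeneous form of the four-step Doeblin argument in [11, Appendix B].

**Lemma A.1.** *Let $\eta\in(0,1)$. Suppose every chain whose transition kernels are drawn from a given family has the following properties.*

- *i) From any state, it is at $0$ after one or two steps with probability at least $\eta$.*
- *ii) From $0$, it is at $0$ after two steps with probability at least $\eta$, and likewise after three steps.*

*Then any kernels $K_1,K_2,\dots$ in the family satisfy $K_1K_2K_3K_4(x,\{0\})\ge\eta^2$ for all $x$, and*
$$\operatorname{osc}(K_1\cdots K_nf)\le(1-\eta^2)^{\lfloor n/4\rfloor}\operatorname{osc}f.$$

*Proof.* Condition on the first step $j\in\{1,2\}$ at which the chain is at $0$, and apply ii) to the remaining $4-j$ steps. This gives the first assertion. Each product of four kernels therefore equals $\eta^2\delta_0+(1-\eta^2)K$ for a Markov kernel $K$, which gives the second. ∎

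## Appendix B: Generating Functions of a Regenerative Cycle

Under $\bar P$, the return time to $0$ is $T=1+\inf\{k:Y_k\ge\bar\theta\}$. Put $F(w)=Ew^T$. For continuous $f$ and $k\ge1$, define
$$n_0^f=Qf(\bar\theta)-f(0),\qquad n_k^f=E\big[Qf(\bar\theta)-Qf(Y_{k-1}\wedge\bar\theta)\big],\qquad g_k^f=n^f_{k-1}-n^f_k.$$

**Lemma B.1.** *The numbers $n_0^f$ and $g_k^f$ are linear in $f$, and nonnegative when $f$ is nondecreasing. If $f$ is strictly increasing, the following statements hold.*

- *i) $n_0^f>0$, and $G_f(w)=\sum_{k\ge1}g_k^fw^k/n_0^f$ is a probability generating function. In the closed unit disc, $F$ and $G_f$ equal 1 only at $w=1$.*
- *ii) $H_f=n_0^f(1-G_f)/(1-F)$ for $|w|\le1$, $w\ne1$.*
- *iii) $H_f$ is analytic and has no zeros near the closed unit disc, and it is positive on $[0,1]$. It is jointly continuous in $(\bar\theta,w)\in[2h,1-2h]\times\{|w|\le1\}$.*

*Proof.* We have $g_1^f=Qf(0)-f(0)$ and, for $k\ge2$,
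$$g_k^f=E\big[Qf(Y_{k-1}\wedge\bar\theta)-Qf(Y_{k-2}\wedge\bar\theta)\big].$$
The paths of $Y$ are nondecreasing and $Q$ preserves monotonicity. This proves the first assertion.

Let $f$ be strictly increasing. For $k\ge1$ we have $\{T>k\}=\{Y_{k-1}<\bar\theta\}$. Hence
$$0\le n_k^f\le P(T>k)\operatorname{osc}f,\qquad P(T>k)\le\big(1-Q_0([1-h,1])\big)^{k-1}. \tag{B.1}$$
In particular $\sum_kg_k^f=n_0^f$. By (H2), the numbers $g_1^f$, $P(T=2)$ and $P(T=3)$ are positive. This gives i).

Put $D(w)=\sum_kP(T>k)w^k$ and $N_f(w)=\sum_kn_k^fw^k$. As in the Eneström–Kakeya theorem, we multiply by $1-w$:
$$(1-w)D=1-F,\qquad(1-w)N_f=n_0^f(1-G_f). \tag{B.2}$$
For $|w|<1$, regeneration at $0$ gives
$$U(w):=\sum_kw^k\bar P^kf(0)=\frac{\sum_kw^kE[f(Y_k);T>k]}{1-F(w)}.$$
The measure $Q_{\bar\theta}$ is carried by $[\bar\theta,1]$, so $Q_{\bar\theta}\bar P=\delta_0$. Thus $H_f=Qf(\bar\theta)-(1-w)U$. By the Markov property,
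$$n_k^f=Qf(\bar\theta)P(T>k)-E[f(Y_k);T>k].$$
Therefore $H_f=N_f/D$.

By (B.1), $N_f$ and $D$ are analytic beyond the unit circle. They are positive on $[0,1]$, and by i) and (B.2) they have no zeros in the closed disc. This proves ii) and the first part of iii). Their coefficients are continuous in $\bar\theta$, since $Y_k$ has no atoms in $(0,1)$. The uniform bound (B.1) then gives joint continuity. ∎
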